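\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,times,geometry,algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Reg}{\mathcal{R}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Online Convex Optimization with Memory:\\ A Proof by Counting Records}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Anava, Hazan and Mannor showed that online convex optimization admits $\mathcal{O}(\sqrt{T\log T})$ expected regret with $\mathcal{O}(\sqrt{T\log T})$ expected decision switches, and hence low policy regret against adversaries with memory. We give a short proof of this theorem, for the same algorithm and with no loss in the constants. The proof uses no potential function and never computes the marginal distribution of a decision. It rests on one fact: the last of $k$ i.i.d.\ random variables exceeds all the others with probability at most $1/k$. We also give a direct proof of their companion theorem for Lipschitz losses.
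\end{abstract}

\section{Introduction}

In \emph{Online Convex Optimization} (OCO), a player repeatedly picks a point of a convex set and pays a loss that she learns only afterwards. When the adversary has \emph{memory}, the loss also depends on her last few decisions, so she must be stable as well as accurate. Anava, Hazan and Mannor \cite{AHM13} prove two main theorems in this setting. In the first, the losses are Lipschitz and the player moves slowly. In the second, which takes up most of their analysis, she moves rarely. The second theorem is our main subject.

Its algorithm is a continuous version of the Shrinking Dartboard of \cite{GVW10}. The proof in \cite{AHM13} introduces an auxiliary algorithm that samples afresh from exponential weights in every round. It bounds the regret of that algorithm through exp-concavity and a telescoping potential, and then matches the marginals of the two algorithms by induction. The shortest route we know from the literature substitutes the textbook analysis of continuous exponential weights \cite[Chapter~3]{Bub11}. This removes exp-concavity, but keeps the auxiliary algorithm, the potential and the induction.

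Later work also proceeds by tracking marginal distributions. For experts, \cite{AFKT23} preserve the marginals of exponential weights. For OCO, \cite{SK21} compute the density of a perturbed leader for smooth losses, an approach extended to dynamic regret in \cite{MI26}, while \cite{AKST23} control Gibbs distributions with a log-Sobolev inequality. The algorithms of \cite{SK21,AKST23} have a better dependence on the dimension, which we do not pursue.

Our argument counts the same quantity in two ways. The algorithm redraws its decision at a rate proportional to its loss, so the number of redraws measures its total loss. When the algorithm is run by rejection sampling, every redraw after the first corresponds to a \emph{record} in an i.i.d.\ sequence, and records are rare. Comparing the two counts gives the regret bound.

The ingredients have earlier sources. The picture of a dart on a shrinking board is from \cite{GVW10}, and the link between the movement of exponential weights and its loss appears in \cite{BB00}. Using one sequence of darts for many distributions is the correlated sampling of \cite{KT02,Hol07}. The probability $1/k$ of a record is classical \cite{Ren62}, and a similar harmonic count is used for uniform metrical task systems \cite{BLS92}. Our volume estimate uses the shrunken copy of the decision set from \cite{BK99,HAK07}, as does \cite{AHM13}. What we have not seen before is the derivation of the regret bound from the record count.

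\subsection{Summary of Results}

\begin{table}[h!]
\centering\small
\begin{tabular}{|l|c|c|c|}
\hline
Ingredient & \cite{AHM13} & \cite{GVW10} with \cite{Bub11} & This paper\\ \hline
Exp-concavity & yes & no & no\\
Auxiliary algorithm and induction on marginals & yes & yes & no\\
Telescoping potential & yes & yes & no\\
Rejection sampling and symmetry & no & no & yes\\
Volume of a shrunken copy of $\K$ & yes & yes & yes\\ \hline
\end{tabular}
\caption{What the proofs of the low-switches theorem use.}
\end{table}

Theorem~\ref{thm:low} is Theorem~4.1 of \cite{AHM13}, with a slightly smaller regret bound. Our proof covers an arbitrary first decision, as the algorithm allows. The induction on marginals needs that decision to be uniformly random, since otherwise every later decision has an atom at the starting point.

Theorem~\ref{thm:lip} is Theorem~3.1 of \cite{AHM13}, also with a smaller constant. Its known proof is already short, and our saving there is modest. We absorb the memory into the be-the-leader argument of \cite{KV05}, so that no memoryless regret theorem is needed. Both proofs are self-contained.

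\section{Preliminaries and Model}

The decision set $\K\subset\mathbb{R}^n$ is compact and convex, contains $0$, and has diameter $D$. The norm $\|\cdot\|$ is Euclidean and logarithms are natural. The adversary is oblivious: all losses are fixed before play begins. Each loss function is revealed in full at the end of its round.

\subsection{OCO without Memory}

For losses $g_1,\dots,g_T:\K\to[0,1]$ and decisions $x_t\in\K$, the \emph{regret} and the number of \emph{switches} are
\[
R_T=\sum_{t=1}^T g_t(x_t)-\min_{x\in\K}\sum_{t=1}^T g_t(x),
\qquad
S=\sum_{t=1}^T 1_{\{x_{t+1}\ne x_t\}} .
\]

\subsection{OCO with Memory}

A loss with memory $m\ge1$ is a function $f_t:\K^{m+1}\to[0,1]$ whose diagonal $\tilde f_t(x)=f_t(x,\dots,x)$ is convex. With $x_t=x_1$ for $t\le0$, the \emph{policy regret} is
\[
R_{T,m}=\sum_{t=1}^T f_t(x_{t-m},\dots,x_t)-\min_{x\in\K}\sum_{t=1}^T\tilde f_t(x).
\]
Starting the game at round $m$, as in \cite{AHM13}, is the special case $f_1=\dots=f_{m-1}=0$.

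\section{Policy Regret for Lipschitz Losses}\label{sec:lip}

Let $\Reg$ be a twice continuously differentiable regularizer with $\nabla^2\Reg\succeq\sigma I$ on $\K$, where $\sigma>0$. Write $\|v\|_z^2=v^\top\nabla^2\Reg(z)v$, and let $\|\cdot\|_z^*$ be the dual norm. As in \cite[Appendix~A.2]{AHM13}, let $R=\max_\K\Reg-\min_\K\Reg$, and take $\lambda$ large enough that
\begin{equation}\label{eq:params}
\|\nabla\tilde f_t(x)\|_z^*\le\sqrt\lambda\quad\text{for all $t$ and $x,z\in\K$},
\qquad\text{and each $f_t$ is $\sqrt{\lambda\sigma}$-Lipschitz.}
\end{equation}

\begin{algorithm}[H]
\caption{Regularized Follow the Leader with Memory \cite{AHM13}}\label{alg:lip}
\begin{algorithmic}[1]
\STATE Input: $\eta>0$ and the regularizer $\Reg$.
\FOR{$t=1$ to $T$}
\STATE Play the minimizer $x_t$ over $\K$ of $F_t=\Reg+\eta\sum_{\tau<t}\tilde f_\tau$, and observe $f_t$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

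A player who could use $x_{t+1}$ in all $m+1$ arguments of $f_t$ would have regret at most $R/\eta$. The regularizer keeps the actual arguments close to $x_{t+1}$, so the actual player does almost as well.\footnote{The pseudocode in \cite{AHM13} lets $x_0,\dots,x_m$ be arbitrary, while the proof there treats all consecutive decisions as regularized leaders, as we do. Arbitrary values affect only rounds $m,\dots,2m$ and add at most $m+1$ to the bound. Some such term is necessary. Take $\K=[0,1]$, $\Reg(x)=x^2/2$ and $T=2m$, and let $f_t$ be the standard deviation of its arguments, so that $\lambda=1/(m+1)$. Starting from $x_0=\dots=x_m=1$ costs $\Theta(m)$, whereas the tuned bound is at most $4m^{3/4}$.} Appendix~\ref{app:lip} makes this precise.

\begin{theorem}\label{thm:lip}
Under \eqref{eq:params}, Algorithm~\ref{alg:lip} satisfies
\[
R_{T,m}\le T\lambda\eta\,(m+1)^{3/2}+\frac R\eta\le 4T\lambda\eta\, m^{3/2}+\frac R\eta .
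\]
In particular, $R_{T,m}\le4\sqrt{TR\lambda m^{3/2}}$ for $\eta=\sqrt{R/(4T\lambda m^{3/2})}$.
\end{theorem}

\section{Policy Regret with Few Switches}\label{sec:low}

Now let the losses $g_t:\K\to[0,1]$ be $G$-Lipschitz, which holds when $\|\nabla g_t\|\le G$. The algorithm samples from densities on $\K$, so $\K$ is taken to have positive volume. For $\eta>0$ put
\[
\alpha=\frac{\eta}{4G^2},\qquad
\hat g_t(x)=g_t(x)+\frac\eta2\|x\|^2,\qquad
w_t(x)=\exp\Big(-\alpha\sum_{\tau<t}\hat g_\tau(x)\Big).
\]

\begin{algorithm}[H]
\caption{Continuous Shrinking Dartboard \cite{AHM13}}\label{alg:low}
\begin{algorithmic}[1]
\STATE Input: $\eta>0$ and any point $x_1\in\K$.
\FOR{$t=1$ to $T$}
\STATE Play $x_t$ and observe $g_t$.
\STATE With probability $w_{t+1}(x_t)/w_t(x_t)=e^{-\alpha\hat g_t(x_t)}$, keep $x_{t+1}=x_t$.
\STATE Otherwise \emph{redraw}: sample $x_{t+1}$ with density proportional to $w_{t+1}$.
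\ENDFOR
\end{algorithmic}
\end{algorithm}

Think of the region under the graph of $w_t$ as a board that shrinks with time. Throw an infinite sequence of darts before the game, and always follow the first dart still on the board. This is exactly Algorithm~\ref{alg:low}. A dart is followed only if it outlasts all earlier darts, which limits the number of redraws and therefore the loss. The proof is in Appendix~\ref{app:low}.

\begin{theorem}\label{thm:low}
Let $g_1,\dots,g_T:\K\to[0,1]$ be $G$-Lipschitz, and let $0<\eta\le G/D$. For every $x_1\in\K$, Algorithm~\ref{alg:low} satisfies
\begin{align}
\E[R_T]&\le\frac{4G^2}{\eta}\big(1+n\log(T+1)\big)+\frac{T\eta}{2}\Big(\frac1{4G^2}+D^2\Big),\label{eq:regret}\\
\E[S]&\le\frac{T\eta}{4G^2}+\frac{TD^2\eta^2}{8G^2}.\label{eq:switch}
\end{align}
The choice $\eta=\frac{2G}{D}\sqrt{(1+\log(T+1))/T}$, which is admissible for $T\ge16$, makes both bounds $\mathcal{O}(\sqrt{T\log T})$.
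\end{theorem}

In \cite{AHM13}, the term $1/(4G^2)$ in \eqref{eq:regret} carries an extra factor $(1+\eta D^2)^2$, and the losses are assumed convex. That convexity is inessential for a bound of this kind was noted in \cite{SK21}. The consequence for adversaries with memory is Corollary~\ref{cor:memory}.

\appendix

\section{Full Analysis for Section \ref{sec:lip}}\label{app:lip}

\begin{proof}[Proof of Theorem~\ref{thm:lip}]
Let $x_{T+1}$ minimize $F_{T+1}$. Fix $t\le T$ and put $\Delta=x_{t+1}-x_t$. Optimality gives $\nabla F_{t+1}(x_{t+1})^\top\Delta\le0\le\nabla F_t(x_t)^\top\Delta$. By the mean value theorem and the convexity of $F_{t+1}-\Reg$, some $z\in[x_t,x_{t+1}]$ satisfies
\begin{align*}
\|\Delta\|_z^2=\big(\nabla\Reg(x_{t+1})-\nabla\Reg(x_t)\big)^\top\Delta
&\le\big(\nabla F_{t+1}(x_{t+1})-\nabla F_{t+1}(x_t)\big)^\top\Delta\\
&\le-\eta\nabla\tilde f_t(x_t)^\top\Delta\le\eta\sqrt\lambda\,\|\Delta\|_z .
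\end{align*}
Thus every step has Euclidean length at most $\eta\sqrt{\lambda/\sigma}$. Each of the $m+1$ points $x_{t-m},\dots,x_t$ is at most $m+1$ steps from $x_{t+1}$, so the Lipschitz condition gives
\[
f_t(x_{t-m},\dots,x_t)\le\tilde f_t(x_{t+1})+\lambda\eta\,(m+1)^{3/2}.
\]
Moreover, $\eta\tilde f_t(x_{t+1})=F_{t+1}(x_{t+1})-F_t(x_{t+1})\le\min F_{t+1}-\min F_t$. Hence, for every $x\in\K$,
\[
\sum_{t=1}^T\tilde f_t(x_{t+1})\le\frac{F_{T+1}(x)-\min\Reg}{\eta}\le\sum_{t=1}^T\tilde f_t(x)+\frac R\eta .
\]
The last two displays give the first bound. The second follows from $m+1\le2m$.
\end{proof}

\section{Full Analysis for Section \ref{sec:low}}\label{app:low}

We run the algorithm on one sequence of darts (Appendix~\ref{app:darts}), count its redraws in two ways (Appendix~\ref{app:count}), and then pass to losses with memory (Appendix~\ref{app:memory}).

\subsection{Running Algorithm \ref{alg:low} on a Sequence of Darts}\label{app:darts}

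Let $y_0=x_1$. Let $y_1,y_2,\dots$ be uniform on $\K$ and $u_0,u_1,\dots$ uniform on $[0,1]$, all independent. \emph{Dart $k$} is the pair $(y_k,u_k)$, and it is \emph{alive} at time $t$ if $u_k\le w_t(y_k)$. The functions $1=w_1\ge\dots\ge w_{T+1}>0$ are fixed in advance, so all darts start alive and a dead dart stays dead. Each dart $k\ge1$ is still alive at time $T+1$ with probability
\[
q=\E[w_{T+1}(y_1)]>0 .
\]
Almost surely, then, there is a first live dart at each time $t\le T+1$. Call its index $k_t$.

\begin{lemma}\label{lem:darts}
The sequence $x_t=y_{k_t}$ is a run of Algorithm~\ref{alg:low}, with a redraw exactly when $k_{t+1}\ne k_t$.
\end{lemma}

\begin{proof}
We have $k_1=0$. Condition on $k_1,\dots,k_t$ and $x_1,\dots,x_t$, and write $k=k_t$. The only constraint this puts on $u_k$ is $u_k\le w_t(x_t)$, and it puts none on the later darts. So dart $k$ is alive at time $t+1$ with probability $w_{t+1}(x_t)/w_t(x_t)$, and in that case $k_{t+1}=k$. Otherwise we move to the first later dart under the graph of $w_{t+1}$. That dart is uniform on the region under the graph, so its position has density proportional to $w_{t+1}$.
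\end{proof}

\subsection{Counting the Redraws}\label{app:count}

\begin{proof}[Proof of Theorem~\ref{thm:low}]
Let $N$ be the number of redraws. Let $x^*$ minimize $\sum_tg_t$ over $\K$, with minimum value $L^*$.

\medskip\noindent\emph{Counting by rounds.}
Given $x_t$, round $t$ ends in a redraw with probability $1-e^{-\alpha\hat g_t(x_t)}$. We have $g_t\le\hat g_t\le1+\eta D^2/2$ and $0\le g_t\le1$. Since $a-a^2/2\le1-e^{-a}\le a$ for $a\ge0$,
\begin{equation}\label{eq:rounds}
\alpha\sum_{t=1}^T\E[g_t(x_t)]-\frac{\alpha^2T}{2}\;\le\;\E[N]\;\le\;\alpha T\Big(1+\frac{\eta D^2}{2}\Big).
\end{equation}
As $S\le N$, the upper bound proves \eqref{eq:switch}.

\medskip\noindent\emph{Counting by darts.}
By Lemma~\ref{lem:darts}, each redraw abandons a different dart. If dart $k\ge1$ is followed and then abandoned, then darts $1,\dots,k$ are all dead at time $T+1$, and dart $k$ died strictly last among them. The first event has probability $(1-q)^k$ and is symmetric in these $k$ i.i.d.\ darts. Given that event, the second has probability at most $1/k$, because at most one dart can die strictly last. Allowing one redraw for dart $0$,
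\begin{equation}\label{eq:records}
\E[N]\le1+\sum_{k\ge1}\frac{(1-q)^k}{k}=1+\log\frac1q .
\end{equation}

\medskip\noindent\emph{Estimating $q$.}
Let $\varepsilon=2/(T+1)\le1$. The set $(1-\varepsilon)x^*+\varepsilon\K$ fills a fraction $\varepsilon^n$ of $\K$, and on this set $\hat g_t\le g_t(x^*)+\varepsilon GD+\eta D^2/2$. The hypothesis $\eta\le G/D$ says that $\alpha GD\le1/4$, so $\alpha T\varepsilon GD\le1/2$. Therefore
\begin{equation}\label{eq:q}
q\ge\Big(\frac{2}{T+1}\Big)^ne^{-1/2}\,e^{-\alpha(L^*+T\eta D^2/2)}\ge(T+1)^{-n}\,e^{-\alpha(L^*+T\eta D^2/2)} .
\end{equation}

Combining \eqref{eq:rounds}, \eqref{eq:records} and \eqref{eq:q} and dividing by $\alpha$ gives
\[
\sum_{t=1}^T\E[g_t(x_t)]-L^*\le\frac{1+n\log(T+1)}{\alpha}+\frac{\alpha T}{2}+\frac{T\eta D^2}{2}.
\]
This is \eqref{eq:regret}, since $\alpha=\eta/(4G^2)$.
\end{proof}

\subsection{From Few Switches to Policy Regret}\label{app:memory}

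The last step is the reduction of \cite{AHM13}, included for completeness. It needs no continuity of $f_t$ off the diagonal.

\begin{corollary}\label{cor:memory}
Suppose that each $\tilde f_t$ is $G$-Lipschitz, and run Algorithm~\ref{alg:low} on $g_t=\tilde f_t$. If $\eta\le G/D$, then $\E[R_{T,m}]$ is at most the right side of \eqref{eq:regret} plus $m$ times the right side of \eqref{eq:switch}. With $\ell=1+\log(T+1)$ and $\eta=\frac{2G}{D}\sqrt{\ell/(mT)}$,
\[
\E[R_{T,m}]\le(2n+2)\max\Big\{GD,\frac1{GD}\Big\}\sqrt{mT\ell}.
\]
\end{corollary}

\begin{proof}
The loss $f_t(x_{t-m},\dots,x_t)$ equals $\tilde f_t(x_t)$ unless one of the preceding $m$ transitions is a switch, and it never exceeds $\tilde f_t(x_t)+1$. Each switch affects at most $m$ rounds, so $R_{T,m}\le R_T+mS$. This proves the first claim.

If $mT<4\ell$, the second bound exceeds $T$ and is trivial. Otherwise the stated $\eta$ is at most $G/D$, and the first claim gives
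\[
\E[R_{T,m}]\le\Big(2nGD+\frac{1}{4mGD}+\frac{GD}{m}+\frac1{2GD}\Big)\sqrt{mT\ell}+\frac\ell2 .
\]
Since $m\ge1$ and $\ell/2\le\sqrt{mT\ell}/4$, the bound follows.
\end{proof}

\end{document}
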